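# Asymptotically Optimal Robust Tests for a Hazard Ratio under Stratified Randomization with Many Small Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival trials stratified by centre and prognostic factors often have few patients per stratum. The stratified log-rank test then loses information, and the calibrated log-rank test may be better or worse. We ask whether a best robust test exists. We compute local power against a constant within-stratum hazard ratio. Strata are independent and identically distributed, have arbitrary continuous cumulative hazards, and are randomized separately. Censoring is non-informative and does not depend on treatment. When patients arrive in Poisson streams with bounded rates, we construct one test that has the nominal level in finite samples and attains the local power envelope for every population of strata with positive information. When stratum size is independent of prognosis and there are no further covariates, such a test exists if and only if the size distribution is unbounded. For matched pairs, no valid test is always as powerful as both log-rank tests. For independent sizes without covariates, we also find the largest efficacy that can be guaranteed and attain it. It strictly exceeds that of the stratified log-rank test whenever a stratum can contain both arms and a failure.

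## 1. Introduction

Patients enter a survival trial one at a time, and their treatments are usually randomized within strata. Crossing the centre with a few prognostic factors easily produces a number of strata comparable to the number of patients. The hazard can differ between strata in ways that no Cox model describes, and no single stratum is large enough for its hazard to be estimated.

Ye and Shao (2020) studied tests under such designs for a fixed number of strata. They showed that the log-rank test is conservative and gave a calibrated version that is robust to model misspecification. They also showed that balancing covariates does not recover the efficiency of a correct Cox model, and they left open which test is better when the model is wrong. Later work treats minimization (Johnson et al., 2022; Zhao et al., 2022) and covariate adjustment of the log-rank test (Ye et al., 2024; Krotka and Magirr, 2026). Ye et al. (2024) describe the comparison of stratified and unstratified log-rank tests as a standing problem.

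This comparison matters most for small strata. With uncensored pairs, needless stratification halves the efficacy, while an unstratified test can be inefficient when strata differ. Schoenfeld and Tsiatis (1987) proposed a modified log-rank test for highly stratified data. Oakes and Jeong (1998) studied rank tests under frailty models, and Oakes and Feng (2010) found the best linear combination of the two log-rank tests for pairs under a frailty model. We know of no earlier optimality theory for robust tests that leaves the population of stratum hazards unrestricted.

Classical adaptive testing (Stein, 1956; Bickel, 1982) does not settle the question. It estimates the optimal score from the null distribution of the data. Here two populations can have the same null distribution and different optimal scores.

The purpose of this article is to determine when a best robust test exists, and what can be achieved when it does not. All power results concern local alternatives with a constant within-stratum hazard ratio, i.i.d. strata, separate randomization within strata, and non-informative, treatment-independent censoring. There are three contributions.

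First, if stratum sizes are Poisson with bounded means, one explicit randomization test attains the power envelope for every population with positive information. The means may be related to prognosis, and arbitrary baseline covariates are allowed. The test is therefore asymptotically at least as powerful as every valid log-rank, Cox, frailty or combination test.

Second, for sizes independent of prognosis and no covariates, such a test exists exactly when the sizes are unbounded. For pairs, no valid test even matches both log-rank tests.

Third, in the latter setting we attain the best possible guarantee for every size distribution with a finite second moment. Apart from degenerate cases, it is strictly better than the stratified log-rank test.

Section 2 describes the designs and the testing problem. Section 3 gives the tests and theorems, Section 4 gives exact efficiencies, and Section 5 concludes. Proofs are in the Appendix.

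## 2. Design and Hypothesis Testing

### 2.1. Design

There are $K$ strata, and stratum $z$ has $N_z$ patients. Patient $i$ has stratum $Z_i$, observed baseline covariates $W_i\in\mathbb R^q$ (possibly none), and treatment $I_i\in\{0,1\}$. The vector $V_i$ contains $Z_i$, $W_i$ and all unmeasured covariates. We consider designs with the following property.

**(D)** Strata are randomized independently by a common rule, which may use the size of the stratum and the covariates $W_i$ of its patients. Interchanging the two treatments within a stratum leaves the conditional distribution of its assignments unchanged.

Simple randomization and the stratified permuted block, biased coin and urn designs satisfy (D). So does minimization carried out separately within strata.

### 2.2. Hypothesis testing

Let $X^*_{ij}$ and $C_{ij}$ be the potential failure and censoring times under treatment $j$. Given the $V_i$'s, these are independent across patients, with a law depending only on the patient's own $V_i$. We observe the follow-up time $X_i$ and the failure indicator $\delta_i$ under the assigned treatment. Following Ye and Shao (2020), we assume:

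- **(C1)** Given the $Z_i$'s and $W_i$'s, the assignments are independent of the $V_i$'s and the potential times.
- **(C2)** $X^*_{ij}$ and $C_{ij}$ are independent given $V_i$.
- **(C3)** $C_{i0}$ and $C_{i1}$ have the same law given $V_i$.

The null hypothesis $H_0$ is that $X^*_{i0}$ and $X^*_{i1}$ have the same law given $V_i$.

Call $(W_i,X_i,\delta_i)$ a *record*, and let $O_z$ be the list of records in stratum $z$. The *blinded data* are $O_1,\dots,O_K$. For scores $\hat s_i$ computed from the blinded data, put

$$
\xi_z=\sum_{i:Z_i=z}(I_i-\tfrac12)\hat s_i,\qquad T=\sum_z\xi_z\Big/\Big(\sum_z\xi_z^2\Big)^{1/2},\tag{1}
$$

with $0/0=0$. The *sign-change test* rejects if at most a fraction $\alpha$ of the vectors $\varepsilon\in\{-1,1\}^K$ satisfy $|\sum\varepsilon_z\xi_z|\ge|\sum\xi_z|$. Its validity is an instance of the familiar principle for blinded scores (Gail et al., 1988; Rosenbaum, 2002).

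**Proposition 1.** *Assume (C1)–(C3) and $H_0$. Under (D), the sign-change test has level at most $\alpha$ for every sample size. Under any known design, the same is true of the test that recomputes $|T|$ after rerunning the design.*

Thus every test proposed below is robust. The following model is used only to study power.

**(M)** The strata are i.i.d. Stratum $z$ has an unobserved parameter $\eta_z$, drawn from an unknown law $G$. Given $\eta_z$ and $N_z$, its patients are i.i.d. with a law specified by $\eta_z$. A patient with covariates $W$ and treatment $I$ has cumulative hazard

$$
\exp\{\theta(I-\tfrac12)\}\,\Lambda_z(t\mid W),\tag{2}
$$

where $\Lambda_z$ is continuous in $t$ and vanishes at zero. Given $\eta_z$ and $W$, censoring is independent of failure and treatment. The observed time $X$ is finite.

The hazard, the censoring law and the covariate law may vary arbitrarily between strata. We call $G$ the *population* and consider two mechanisms for the sizes.

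- **(S1)** Given $\eta_z$, the size $N_z$ is Poisson with mean $\mu_z$. This mean is a component of $\eta_z$ and is bounded by an unknown constant $\bar\mu$.
- **(S2)** The size $N_z$ is independent of $\eta_z$, with unknown probabilities $p_m=P(N_z=m)$ and $EN_z^2<\infty$. There are no covariates $W$.

Condition (S1) describes Poisson arrivals during a fixed recruitment period. It allows small strata to have a different prognosis from large ones. Staggered entry is covered by including entry time in $W$ and numbering patients at random. Condition (S2) includes matched pairs and other fixed sizes.

Limits are taken as $K\to\infty$. Expectations are under $\theta=0$, and we drop the index $z$ for a generic stratum. A test is *valid at $G$* if the upper limit of its rejection probability at $\theta=0$ is at most $\alpha$. Its *power at $\gamma$* is its average rejection probability at $\theta=\pm\gamma/\sqrt K$. It has *efficacy* $e$ if, for every $\gamma$, its rejection probability at $\theta=\gamma/\sqrt K$ tends to

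$$
\beta_\gamma(e)=\Phi(\gamma\sqrt e-z_{\alpha/2})+\Phi(-\gamma\sqrt e-z_{\alpha/2}).
$$

We write $T_{SL}$ for the stratified log-rank test and $T_{CL}$ for the calibrated log-rank test of Ye and Shao (2020). Some results need a non-degeneracy condition.

**(N)** With positive probability, a stratum contains both treatments and an observed failure.

## 3. Theorems and Methods

### 3.1. The power envelope

Number the patients of a stratum $j=1,\dots,N$, and let $M_j=\delta_j-\Lambda(X_j\mid W_j)$. If the stratum hazard were known, the score for $\theta$ would be $S^\circ=\sum_j(I_j-\frac12)M_j$. Define

$$
s(j,O)=E(M_j\mid O),\qquad S_G=\sum_j(I_j-\tfrac12)s(j,O),\qquad J(G)=ES_G^2 .
$$

The following benchmark is a consequence of standard local asymptotic theory.

**Theorem 1.** *Assume (D), (M), either (S1) or (S2), and $J(G)>0$. Let $\gamma\neq0$. The upper limit of the power at $\gamma$ of any test valid at $G$ is at most $\beta_\gamma\{J(G)\}$. If the power converges to this bound, the test differs by $o_p(1)$, under $\theta=0$, from the indicator of*

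$$
\Big|K^{-1/2}\sum_zS_{G,z}\Big|>z_{\alpha/2}J(G)^{1/2}.
$$

The bound applies even to tests that know $G$. We call a test with efficacy $J(G)$ *optimal at $G$*.

### 3.2. Constructing an optimal robust test

We must estimate the posterior mean of a stratum's cumulative hazard without a model for $G$. This is an empirical Bayes problem in the sense of Robbins (1956). We estimate the inner products of $s$ with a basis and then take a penalized projection, as Cox (1985) did for location scores.

Map each coordinate of a record into $[0,1]$ by a continuous, strictly increasing function. Let $B$ be a list of records and $j\in B$. Given an integer $m$ and a monomial in $m$ transformed records, define $f(j,B)=0$ unless $|B|=m$. When $|B|=m$, evaluate the monomial with $j$ placed first and average over the orderings of the other records.

List these functions as $f_1,f_2,\dots$, so that $f_\ell$ has size $m(\ell)\le\ell$. They are bounded by one. Their span is dense in the space of functions of a record $j$ and the unordered remaining records, with inner product

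$$
\langle f,g\rangle=E\Big\{N\sum_{j=1}^Nf(j,O)g(j,O)\Big\}.
$$

Let $d=\lceil\log K\rceil$ and $f=(f_1,\dots,f_d)'$.

Put $L=(\log K)^{1/3}$. Choose nested partitions of $\mathbb R^q$ that together generate the Borel sets, with $o(L)$ cells at stage $K$. Without covariates there is one cell. For a record $j$ and a set $R$ of other records, define $h(j,\varnothing)=\delta_j$ and, for $R\ne\varnothing$,

$$
h(j,R)=\frac{(-L)^{|R|}}{|R|}\,1\left\{\begin{array}{l}\text{all of }R\text{ is in the same cell as }j\text{, and the earliest}\\ \text{time in }R\text{ is a failure no later than }X_j\end{array}\right\}.
$$

Set

$$
\hat b=\frac1K\sum_z\sum_{B\subseteq O_z}|B|\sum_{j\in B}f(j,B)\,h(j,O_z\setminus B),\qquad
\hat A=\frac1K\sum_zN_z\sum_{j\in O_z}f(j,O_z)f(j,O_z)'.\tag{3}
$$

Let $T_{EB}$ be the sign-change test with scores $\hat s_j=\hat w'f(j,O_z)$, where $\hat w=(\hat A+d^{-1}\mathrm{Id})^{-1}\hat b$.

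In (3), each subset $B$ plays the part of a smaller stratum, and the remaining patients supply information about its hazard. The alternating weights adapt the extrapolation of Good and Toulmin (1956) to cumulative hazards. They correct for the fact that a stratum with additional patients tends to have a higher recruitment rate. The scores do not depend on the design.

**Theorem 2.** *Assume (D), (M) and (S1). Then $T_{EB}$ is optimal at every $G$ with $J(G)>0$.*

No smoothness of the hazard or proportionality between strata is needed. By Proposition 1, the test keeps its level if (M) or (S1) fails. Thus finite-sample robustness costs no local power, even relative to a statistician who knows $G$.

### 3.3. General size distributions

Now assume (S2), and identify $\eta$ with the null law $Q$ of $(X,\delta)$. Write $G'\sim G$ if the two populations give the same null law for $O$. Define

$$
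J_*(G)=\inf_{G'\sim G}J(G').
$$

We estimate the least informative population that is compatible with the blinded data. Minimizing information over a convex set is an idea of Huber (1964).

Let $\phi_\ell=\sum_j(I_j-\frac12)f_\ell(j,O)$ and $\phi=(\phi_1,\dots,\phi_d)'$. Let $\hat\Gamma=K^{-1}\sum_zE(\phi_z\phi_z'\mid O_z)$, where the expectation is over the known design. Let $\hat p_m$ be the observed fraction of strata of size $m$. For a candidate population $G'$, put

$$
c_\ell(G')=E_{G'}\{f_\ell(1,O)\mid N=m(\ell)\},\qquad
\hat e_\ell(G')=\hat p_{m(\ell)}E_{G'}\{\phi_\ell S^\circ\mid N=m(\ell)\}.
$$

Here conditioning on $N=m$ means generating a stratum of size $m$. Let $\mathcal C_K$ be the convex set of populations satisfying

$$
\Big|\hat p_{m(\ell)}c_\ell(G')-K^{-1}\sum_zf_\ell(1,O_z)\Big|\le K^{-1/3},\qquad\ell\le d.\tag{4}
$$

Let $\hat e$ minimize $e'(\hat\Gamma+d^{-1}\mathrm{Id})^{-1}e$ over the closure of $\{\hat e(G'):G'\in\mathcal C_K\}$, with $\hat e=0$ if that set is empty. Let $T_{MM}$ be the sign-change test with scores $\hat w'f(j,O_z)$, where now $\hat w=(\hat\Gamma+d^{-1}\mathrm{Id})^{-1}\hat e$.

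**Theorem 3.** *Assume (D), (M), (S2) and (N).*

*(a) The test $T_{MM}$ has efficacy at least $J_*(G)$.*

*(b) The infimum $J_*(G)$ is attained at some $G_*\sim G$. At $G_*$, no valid test has limiting power above $\beta_\gamma\{J_*(G)\}$.*

The next theorem says when optimality at every population is possible.

**Theorem 4.** *Assume (D), (M) and (S2), and suppose that a stratum contains both treatments with positive probability.*

*(a) There is a test that is optimal at every $G$ satisfying (N) if and only if $p_m>0$ for infinitely many $m$. In that case $T_{MM}$ is such a test.*

*(b) For matched pairs with one patient per arm and complete follow-up, there are populations $G_+\sim G_-$ with the following property. Suppose a valid test has limiting power at $G_+$ at least that of $T_{CL}$, for some $\gamma\ne0$. Then its efficacy at $G_-$ is less than $0.84$ times that of $T_{SL}$.*

For pairs, therefore, no rule for choosing or combining the two log-rank tests is always as good as both. Under (S1), $T_{EB}$ is as good as every valid test.

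### 3.4. Asymptotic relative efficiency

Suppose there are no covariates $W$. Let $\hat\Lambda$ be the Nelson–Aalen estimator within a stratum. The stratum contributes

$$
U=\sum_j(I_j-\tfrac12)\{\delta_j-\hat\Lambda(X_j)\}
$$

to the numerator of $T_{SL}$. Put $J_{SL}=EU^2$.

**Theorem 5.** *Assume (D), (M), (N) and either (S1) or (S2), with no covariates $W$. Then $T_{SL}$ has efficacy $J_{SL}$, and $0<J_{SL}<J(G)$. Under (S2), $J_{SL}<J_*(G)$ as well.*

Hence the stratified log-rank test is asymptotically inadmissible in these models. It has strictly smaller efficacy than $T_{EB}$ under (S1), and than $T_{MM}$ under (S2), at every population satisfying (N).

## 4. Numerical Results

This section reports exact calculations, with no covariates and no censoring. Let $D=\sum_j(2I_j-1)$ and $\nu_m=E(D^2\mid N=m)/m$. Put

$$
a_m=\tfrac12E[\{s(1,O)-s(2,O)\}^2\mid N=m],\qquad
b_m=m^{-1}E\Big[\Big\{\sum_js(j,O)\Big\}^2\Bigm| N=m\Big],
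$$

with $a_1=0$. By exchangeability, these are the eigenvalues of the second moment matrix of the scores on contrasts and on constants. Therefore

$$
J(G)=\frac14\sum_mP(N=m)\{(m-\nu_m)a_m+\nu_mb_m\}.\tag{5}
$$

**Case 1: the stratified log-rank test.** Let $\mathsf H_m=\sum_{k\le m}1/k$. The scores $1-\hat\Lambda(X_j)$ sum to zero, and their squares sum to $m-\mathsf H_m$. So $J_{SL}$ is given by (5) with $a_m=(m-\mathsf H_m)/(m-1)$ and $b_m=0$.

**Case 2: proportional stratum effects.** Let $\Lambda_z=\omega_z\Lambda_0$, with any law for $\omega_z$. The variables $E_j=\Lambda_z(X_j)$ are standard exponential, and the ratios $R_j=E_j/\sum_kE_k$ are functions of $O$. Conditioning on these ratios gives $a_m\ge m^2E(R_1-R_2)^2/2=m/(m+1)$.

**Case 3: no stratum effects.** Here $s(j,O)=M_j$, so $b_m=1$, and $a_m=1$ for $m\ge2$.

**Table 1.** Values of $a_m$.

| Stratum size $m$ | 2 | 4 | 6 | 10 | 20 | 50 |
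|---|---|---|---|---|---|---|
| Stratified log-rank test | 0.500 | 0.639 | 0.710 | 0.786 | 0.863 | 0.929 |
| Envelope, Case 2 (lower bound) | 0.666 | 0.800 | 0.857 | 0.909 | 0.952 | 0.980 |
| Envelope, Case 3 | 1 | 1 | 1 | 1 | 1 | 1 |

In Case 2, a stratum of four contributes at least 25% more efficacy to $T_{EB}$ than to $T_{SL}$, however large the stratum effects are.

In Case 3 under (S2), two records from one stratum are independent. This forces every $G'\sim G$ to equal $G$. For matched pairs, $T_{MM}$ then has twice the efficacy of $T_{SL}$.

## 5. Conclusions

Under (D), (M) and the non-degeneracy conditions above, the findings are as follows.

1. With Poisson arrivals at bounded rates, one robust test attains the local power envelope, so there is no asymptotic need to choose between stratified and unstratified analyses.
2. Under (S2), an everywhere optimal test exists exactly when the sizes are unbounded.
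3. Under (S2), the best possible guarantee is $J_*$. It is attainable and strictly exceeds the efficacy of the stratified log-rank test.

| Stratum sizes | Test | Efficacy | Does an everywhere optimal test exist? |
|---|---|---|---|
| (S1) | $T_{EB}$ | $J(G)$ | Yes |
| (S2), unbounded | $T_{MM}$ | $J(G)$ | Yes |
| (S2), bounded | $T_{MM}$ | at least $J_*(G)$ | No |

The power results are pointwise in $G$. We prove no rate of convergence and report no simulations, and the envelope may be approached slowly. For minimization across strata we prove validity by rerandomization, but not optimality.

## Appendix

### A.1. Proof of Proposition 1

Condition on all the $V_i$'s and the assignments. By (C1)–(C3) and $H_0$, the outcomes $(X_i,\delta_i)$ are independent, and their laws do not depend on the assignments. By (C1) again, the assignments are independent of the blinded data given the $Z_i$'s and $W_i$'s.

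Given the blinded data, the scores are therefore fixed and the assignments follow the design. This proves the second assertion. Under (D), the conditional law of $(\xi_1,\dots,\xi_K)$ is invariant under sign changes, which proves the first. ∎

### A.2. Proof of Theorem 1

Generate the failure time of patient $j$ as $\inf\{t:\Lambda(t\mid W_j)\ge E_j\}$, where $E_j$ is exponential with rate $e^{\theta(I_j-1/2)}$.

The model for $\eta$, $N$ and all $(W_j,C_j,I_j,E_j)$ has a smooth density and constant Fisher information $EN/4$. It is therefore differentiable in quadratic mean, with score $\sum_j(I_j-\frac12)(1-E_j)$ (van der Vaart, 1998, Lemma 7.6). This property passes to any measurable function of the data, and the new score is the conditional expectation of the old (Le Cam and Yang, 1988).

By lack of memory, $E(1-E_j\mid\eta,O,I)=M_j$. Under the null, $I$ is independent of $\eta$ given $O$. So the observed score is $S_G$.

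Write $J=J(G)$ and $\Delta=K^{-1/2}\sum_zS_{G,z}$. The log likelihood ratio at $\gamma/\sqrt K$ is $\gamma\Delta-\gamma^2J/2+o_p(1)$, and $\Delta\to N(0,J)$ (van der Vaart, 1998, Theorem 7.2). The average of the likelihood ratios at $\pm\gamma/\sqrt K$ is

$$
\bar L=e^{-\gamma^2J/2}\cosh(\gamma\Delta)+o_p(1).
$$

It is uniformly integrable, because it and its limit in law have mean one.

Let $\psi^*$ be the indicator in the theorem. By Le Cam's third lemma it has efficacy $J$. Put $k=e^{-\gamma^2J/2}\cosh(\gamma z_{\alpha/2}\sqrt J)$. For any valid test $\psi$,

$$
E\{(\psi^*-\psi)\bar L\}\ge E\{(\psi^*-\psi)(\bar L-k)\}-o(1)=E\{|\psi^*-\psi|\,|\bar L-k|\}-o(1).
$$

This gives the bound. If the left side tends to zero, then $E|\psi^*-\psi|\to0$, since the limit law of $\bar L$ has no atom at $k$. ∎

### A.3. Two lemmas

Let $\mathcal Q$ be the set of laws $Q$ on $[0,\infty)\times\{0,1\}$ whose failure subdistribution $F(t)=Q(X\le t,\delta=1)$ has no atoms. Put $H(t)=Q(X\ge t)$ and $\Lambda_Q(t)=\int_0^tdF/H$.

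We use three standard facts. Each $Q\in\mathcal Q$ arises from independent, possibly defective, failure and censoring times with cumulative failure hazard $\Lambda_Q$. Also, $E_Q\Lambda_Q(X)=Q(\delta=1)$. Finally, $Q\{\Lambda_Q(X)>x\}\le e^{-x}$.

**Lemma 1.** *Let $Q_k$ and $Q$ be random elements of $\mathcal Q$, and let $X_k$ and $X$ be random times. Suppose that, almost surely, $Q_k\to Q$ weakly and $X_k\to X$. If $E\Lambda_{Q_k}(X_k)\to E\Lambda_Q(X)<\infty$, then $\Lambda_{Q_k}(X_k)\to\Lambda_Q(X)$ in $L^1$.*

*Proof.* For every $u$, we have $F_k(u)\to F(u)$ and $\limsup H_k(u)\le H(u)$. For a partition $0=u_0<\dots<u_r=t$,

$$
\Lambda_{Q_k}(t)\ge\sum_i\{F_k(u_{i+1})-F_k(u_i)\}/H_k(u_i).
$$

Let $k\to\infty$ and then refine the partition. Left continuity of $H$ gives $\liminf\Lambda_{Q_k}(t)\ge\Lambda_Q(t)$.

Letting $t\uparrow X$ shows that $\liminf\Lambda_{Q_k}(X_k)\ge\Lambda_Q(X)$. By dominated convergence, $E\{\Lambda_Q(X)-\Lambda_{Q_k}(X_k)\}^+\to0$. Convergence of the means completes the proof. ∎

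Let $\|\cdot\|_2$ be the null $L^2$ norm for one stratum. When it is applied to $\hat w'\phi$, the vector $\hat w$ is held fixed. By the Cauchy–Schwarz inequality,

$$
\Big\|\sum_j(I_j-\tfrac12)g(j,O)\Big\|_2^2\le\tfrac14\langle g,g\rangle.\tag{6}
$$

Since $\langle s,s\rangle\le EN^2$, it follows that $S_G$ is in the closed span of the $\phi_\ell$.

**Lemma 2.** *Let $\hat w$ be a function of the blinded data, with $|\hat w|=O_p(K^{1/5})$. Suppose that $\|\hat w'\phi-\zeta\|_2=o_p(1)$ under the null, for a fixed $\zeta\ne0$. Then the sign-change test with scores $\hat w'f$ has efficacy $\{E(\zeta S_G)\}^2/E\zeta^2$.*

*Proof.* Being a limit of combinations of the $\phi_\ell$, the function $\zeta$ has $E(\zeta\mid O)=0$. Given the blinded data, the differences $\xi_z-\zeta_z$ are thus independent and centred.

Their average conditional variance is a quadratic in $\hat w$. Its constant term tends to $E\zeta^2$. Each other coefficient is an i.i.d. average with standard deviation $O(d^2K^{-1/2})$. The average conditional variance therefore equals $\|\hat w'\phi-\zeta\|_2^2+o_p(1)=o_p(1)$. Hence

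$$
K^{-1/2}\sum_z(\xi_z-\zeta_z)=o_p(1),\qquad K^{-1}\sum_z(\xi_z-\zeta_z)^2=o_p(1).\tag{7}
$$

It follows that $T=K^{-1/2}\sum_z\zeta_z/\|\zeta\|_2+o_p(1)$ and $\max_z\xi_z^2/\sum_z\xi_z^2=o_p(1)$. By Lindeberg's theorem, the sign-change critical value for $|T|$ tends to $z_{\alpha/2}$. Contiguity and Le Cam's third lemma give the result. ∎

### A.4. Proof of Theorem 2

*Step 1: the mean of $\hat b$.* Given $\eta$, the records form a Poisson process with a finite intensity measure $\nu$ of total mass $\mu$. Expanding over the sizes of $B$ and its complement gives

$$
E\Big\{\sum_{B\subseteq O}g(B,O\setminus B)\Bigm|\eta\Big\}
=E\Big\{\sum_{k\ge0}\frac1{k!}\int g(O,R)\,\nu^k(dR)\Bigm|\eta\Big\}.\tag{8}
$$

Indeed, both sides equal $e^{-\mu}\sum_{m,k}\iint g\,d\nu^md\nu^k/(m!\,k!)$. For the function $g$ in (3), the series converges absolutely.

Let $c$ be the cell of $W_j$. Put $y_c(u)=\nu(W\in c,X\ge u)$ and $\nu_c(du)=\nu(W\in c,X\in du,\delta=1)$. The cumulative hazard pooled over this cell is $\Lambda_c(t)=\int_0^t\nu_c(du)/y_c(u)$.

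A failure is tied with another record with probability zero. Choosing which member of $R$ is the earliest gives, for $k\ge1$,

$$
\int h(j,R)\,\nu^k(dR)=(-L)^k\int_0^{X_j}y_c(u)^{k-1}\nu_c(du).
$$

Summing the exponential series, we obtain

$$
\sum_{k\ge0}\frac1{k!}\int h(j,R)\,\nu^k(dR)=\delta_j-\Lambda^{(K)}_j,\qquad
\Lambda^{(K)}_j=\int_0^{X_j}\{1-e^{-Ly_c(u)}\}\,d\Lambda_c(u).
$$

By (8), $E\hat b_\ell=\langle f_\ell,s_K\rangle$, where $s_K(j,O)=E(\delta_j-\Lambda^{(K)}_j\mid O)$.

*Step 2: $s_K\to s$.* Draw $\eta$ from $\mu\,G(d\eta)/E\mu$, and then draw one patient from that stratum. Write $\tilde E$ for the resulting expectation.

By martingale convergence, the law of $(X,\delta)$ given $\eta$ and the cell converges weakly, almost surely, to its law given $\eta$ and $W$. Also,

$$
\tilde E\Lambda_c(X)=\tilde E\delta=\tilde E\Lambda(X\mid W).
$$

Lemma 1 therefore gives $\Lambda_c(X)\to\Lambda(X\mid W)$ in $L^1$.

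The measure $\nu_c$ has no atoms and is dominated by $-dy_c$. Hence $\int e^{-Ly_c}d\nu_c\le\int_0^\infty e^{-Ly}dy=1/L$. By Fubini's theorem,

$$
\tilde E|\Lambda_c(X)-\Lambda^{(K)}|=\frac1{E\mu}E\sum_c\int e^{-Ly_c}\,d\nu_c\le\frac{\text{number of cells}}{L\,E\mu}\to0 .
$$

Thus $\Lambda^{(K)}\to\Lambda(X\mid W)$ in $L^1$. All these variables have tails bounded by $e^{-x}$, so the convergence also holds in $L^2$. Using Jensen's inequality and $E(N^2\mid\eta)=\mu(1+\mu)$,

$$
\langle s_K-s,s_K-s\rangle\le(1+\bar\mu)\,E\mu\;\tilde E\{\Lambda^{(K)}-\Lambda(X\mid W)\}^2\to0 .
$$

*Step 3: the projection.* Let $w_K=(E\hat A+d^{-1}\mathrm{Id})^{-1}E\hat b$. This vector minimizes

$$
\langle s_K-w'f,s_K-w'f\rangle+|w|^2/d .
$$

Comparison with $w=0$ gives $|w_K|=O(\sqrt d)$. Comparison with a fixed finite combination of the $f_\ell$ that is close to $s$ shows that the minimum tends to zero. Hence $w_K'f\to s$.

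*Step 4: sampling error.* The contribution of one stratum to $\hat b_\ell$ is at most $d^2(1+L)^N$ in absolute value. Its second moment is at most

$$
d^4\exp\{\bar\mu(1+L)^2\}=K^{o(1)}.
$$

Its contribution to any entry of $\hat A$ is at most $d^2$. Both regularized inverses have operator norm at most $d$. It follows that $|\hat w-w_K|=O_p(K^{-1/3})$.

By Step 3 and (6), $\|\hat w'\phi-S_G\|_2=o_p(1)$. Lemma 2 with $\zeta=S_G$ gives efficacy $J(G)$. ∎

### A.5. Proof of Theorem 3

*Step 1: compactness.* Embed $\mathcal Q$ in the compact space $\mathcal P$ of laws on $[0,\infty]\times\{0,1\}$. Let $G_k$ be populations such that $c_\ell(G_k)\to c_\ell(G)$ whenever $p_{m(\ell)}>0$. We claim that, along a subsequence and for some $G'\sim G$,

$$
E_{G_k}\{\phi_\ell S^\circ\mid N=m(\ell)\}\to E_{G'}\{\phi_\ell S^\circ\mid N=m(\ell)\}\quad\text{for all }\ell.\tag{9}
$$

Take a weak subsequential limit $G'$ on $\mathcal P$. The $c_\ell$ are continuous, and they determine the law of an exchangeable list of records. So $G'$ and $G$ give the same law for $O$.

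By (N), $p_m>0$ for some $m\ge2$. Under $G$ there are no infinite times and no tied failures. The same holds under $G'$, which forces $G'(\mathcal Q)=1$.

The map $Q\mapsto E_Q\{\phi_\ell S^\circ\mid N=m(\ell)\}$ is bounded by $m(\ell)^2$. It is continuous on $\mathcal Q$: couple the records by Skorokhod's theorem and apply Lemma 1 to each. This proves (9).

*Step 2: the infimum is attained.* For $G'\sim G$, we have

$$
J(G')=\sup_g\{2E_{G'}(gS^\circ)-\|g\|_2^2\},\tag{10}
$$

where $g$ ranges over finite combinations of the $\phi_\ell$. Applying (9) and (10) to a minimizing sequence gives $G_*\sim G$ with $J(G_*)=J_*$.

The first paragraph of Section A.7 shows that $J(G_*)>0$. Theorem 1 at $G_*$ now proves (b).

Write $S_*=S_{G_*}$. The set $\{S_{G'}:G'\sim G\}$ is convex, because $E(gS_{G'})=E_{G'}(gS^\circ)$ is linear in $G'$. Its element of minimum norm is $S_*$. Therefore

$$
E(S_*S_G)\ge J_*.\tag{11}
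$$

*Step 3: the empirical minimum.* Put $\hat v=\hat e'\hat w$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $G_*\in\mathcal C_K$ for all large $K$. Work on this event, and on the event that each fixed empirical average converges.

Choose $G_K\in\mathcal C_K$ with $|\hat e(G_K)-\hat e|\le1/K$. By (4), Step 1 applies to every subsequence of the $G_K$. For each fixed $w$ with finitely many non-zero entries, along the resulting further subsequence,

$$
\hat v\ge2w'\hat e-w'\hat\Gamma w-|w|^2/d\;\longrightarrow\;2E_{G'}(w'\phi\,S^\circ)-\|w'\phi\|_2^2 .
$$

By (10), $\liminf\hat v\ge J_*$ almost surely.

*Step 4: convergence of the score.* The first-order condition for a minimum over a convex set gives $\hat w'\hat e(G_*)\ge\hat v$. Also, $\hat w'\hat\Gamma\hat w\le\hat v$ and $|\hat w|\le d^4$.

Replacing $\hat\Gamma$ and the $\hat p_m$ by their means changes the left sides of the first two inequalities by $o_p(1)$. Hence

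$$
\|\hat w'\phi-S_*\|_2^2\le\hat v-2\hat v+J_*+o_p(1).
$$

By Step 3, the left side is $o_p(1)$. Lemma 2 and (11) give efficacy $\{E(S_*S_G)\}^2/J_*\ge J_*$. ∎

### A.6. Proof of Theorem 4

*(a)* Suppose the sizes are unbounded. Then the null law determines $\int Q^{\otimes m}G(dQ)$ for every $m$. By uniqueness in de Finetti's theorem, it determines $G$. So $J_*=J$, and Theorems 1 and 3 show that $T_{MM}$ is optimal.

Now suppose that $N\le m_0$. For $\pi\in[\frac14,\frac34]$, let $Q_\pi$ be uncensored, with density $\pi$ on $(0,1]$ and $1-\pi$ on $(1,2]$. Choose distinct laws $G$ and $G'$ for $\pi$ with the same first $m_0$ moments. The uniform law and its Gaussian quadrature rule with $m_0$ nodes are one such choice. Then $G\sim G'$.

If a test were optimal at both, the two indicators in Theorem 1 would agree with probability tending to one. The two normalized score sums have a joint normal limit. So $S_G=\kappa S_{G'}$ for some constant $\kappa$.

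Fix a size $m$ and an assignment containing both treatments that have positive probability. Interchange a treated record and a control record in the identity $S_G=\kappa S_{G'}$, and subtract. By exchangeability,

$$
s_G(1,O)-s_G(2,O)=\kappa\{s_{G'}(1,O)-s_{G'}(2,O)\}\quad\text{on }\{N=m\}.
$$

When all $m$ times lie in $(1,2)$, both differences equal $\log\{(2-X_1)/(2-X_2)\}$. Thus $\kappa=1$. When all lie in $(0,1)$, the left side equals

$$
\sum_{k\ge1}\frac{E_G\pi^{m+k}}{E_G\pi^m}\,\frac{X_2^k-X_1^k}{k}.
$$

Comparing power series shows that all moments of $G$ and $G'$ agree. This contradicts $G\ne G'$.

*(b)* Fix $c>1$. Under $G_+$, let $\Lambda(t)=c(t-Y)^+$. Here $Y=0$ with probability $1/c$, and otherwise $Y$ is standard exponential. A Laplace transform shows that each $X_j$ is marginally standard exponential. Integrating over $Y$, the density of a pair at $u<t$ is

$$
\frac{c^2e^{-c(u+t)}}{2c-1}+\frac{c(c-1)}{2c-1}e^{(c-1)u-ct}.\tag{12}
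$$

Define $G_-$ as follows. With probability $1/(2c-1)$, the stratum law is exponential with rate $c$. The remaining mass is placed on the densities

$$
q_y(t)=\frac{(c-1)e^{(c-1)t}}{e^{(c-1)y}-1},\qquad0<t<y,
$$

with mixing measure

$$
\frac c{c-1}e^{-y}\{1-e^{-(c-1)y}\}^2\,dy.
$$

This part contributes $c(c-1)e^{(c-1)(u+t)}\int_t^\infty e^{-(2c-1)y}dy$ to the pair density. That is the second term of (12), so $G_-\sim G_+$.

For pairs, $T_{CL}$ is the statistic (1) with scores $1-\tilde\Lambda(X_i)$, compared with $z_{\alpha/2}$. Here $\tilde\Lambda$ is the pooled Nelson–Aalen estimator.

The $X_i$ and the exponential rank scores $\tilde\Lambda(X_i)$ are in the same order. Both empirical distributions converge to the standard exponential law, together with their second moments. Hence $K^{-1}\sum_i\{\tilde\Lambda(X_i)-X_i\}^2\to0$. Conditioning on the blinded data gives (7) with

$$
\zeta=(I_1-\tfrac12)(X_2-X_1).
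$$

Under $G_+$, $M_1-M_2=c(X_2-X_1)$ is observed, so $S_{G_+}=c\zeta$. Thus $T_{CL}$ is optimal at $G_+$. By Theorem 1, a valid test that matches its power is asymptotically equivalent to it under the common null law. By contiguity, the two tests have the same efficacy at $G_-$.

Since $E\zeta^2=1/(2c^2)$, this efficacy is

$$
\tfrac12\big[c\,E_{G_-}\operatorname{cov}\{X,\Lambda(X)\mid Q\}\big]^2 .
$$

Under $q_y$, write $\Lambda(X)=-\log(1-\Upsilon)$, with $\Upsilon$ uniform on $(0,1)$. Then

$$
X=y+(c-1)^{-1}\log\{\epsilon+(1-\epsilon)\Upsilon\},\qquad\epsilon=e^{-(c-1)y}.
$$

The logarithm is bounded in absolute value by $|\log\Upsilon|$. As $c\to\infty$, dominated convergence shows that the expression in square brackets tends to

$$
\operatorname{cov}\{\log\Upsilon,-\log(1-\Upsilon)\}=\pi^2/6-1.
$$

For pairs, $J_{SL}=1/4$. The ratio of the efficacies therefore tends to $2(\pi^2/6-1)^2<0.832$. Any sufficiently large $c$ gives the result. ∎

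### A.7. Proof of Theorem 5

Condition on $\eta$, $N$ and the assignments. Let $M_j(t)=\delta_j1(X_j\le t)-\Lambda(X_j\wedge t)$. Let $Y(t)$ be the number at risk and $\bar I(t)$ the treated fraction among them. Then

$$
U=\sum_j\int\{I_j-\bar I(t)\}\,dM_j(t),\qquad S^\circ-U=\sum_j\int\{\bar I(t)-\tfrac12\}\,dM_j(t).
$$

Their predictable covariation is zero, so $E(US_G)=EU^2$. The usual variance estimator for $U$ has mean

$$
E\int Y\bar I(1-\bar I)\,d\Lambda=EU^2,
$$

which is positive by (N). Thus $T_{SL}$ has efficacy $J_{SL}>0$, and

$$
J(G)=J_{SL}+\|S_G-U\|_2^2 .
$$

It remains to find an observable variable that is correlated with $S^\circ-U$. Put $M_\bullet=\sum_jM_j$ and

$$
\rho_j=\hat\Lambda(X_j)-\Lambda(X_j)=\int_0^{X_j}\frac{dM_\bullet}{Y}.
$$

Then $S^\circ-U=\sum_j(I_j-\frac12)\rho_j$. Choose a size $m\ge2$ at which the event in (N) has positive probability, and condition on $N=m$. With $\bar I=\bar I(0)$, define

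$$
g_t=\sum_j(I_j-\bar I)1(X_j\le t),\qquad \mathcal A_t=\{X_1\le t<X_2\}.
$$

The records are exchangeable and independent of the assignments. Therefore

$$
E\{g_t(S^\circ-U)\}=E\Big\{\sum_j(I_j-\bar I)^2\Big\}\;E\{1_{\mathcal A_t}(\rho_1-\rho_2)\}.
$$

The first factor is positive.

On $\mathcal A_t$, split $\rho_2-\rho_1=\int_{(X_1,X_2]}dM_\bullet/Y$ at time $t$. The part after $t$ has a bounded predictable integrand, so its mean is zero. On $(X_1,t]$ we have $dM_1=0$ and $dM_2=-d\Lambda$. The terms with $j\ge3$ have mean zero given the first two records. Hence

$$
E\{1_{\mathcal A_t}(\rho_1-\rho_2)\}=E\Big(1_{\mathcal A_t}\int_{X_1}^t\frac{d\Lambda}{Y}\Big).\tag{13}
$$

With positive probability, patients 1 and 2 both fail and $\Lambda(X_1)<\Lambda(X_2)$. Since $\Lambda$ is continuous, (13) is positive for some rational $t$. Thus $S_G\ne U$, and $J(G)>J_{SL}$.

Under (S2), apply this conclusion to the population $G_*$ of Theorem 3. Both (N) and $J_{SL}$ depend only on the null law of the data. Hence $J_*(G)=J(G_*)>J_{SL}$. ∎
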